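# Estimating shape distances on neural representations under the triangle inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Shape distances between neural representations are valued because they are metrics. Their plug-in estimator inherits this property, but it is biased when stimuli are few or responses are noisy. We show that this bias cannot be removed while keeping the triangle inequality. Among all estimators that satisfy it, whatever their variance, the least worst-case bias has order $\min\{1,\sqrt{N/M}+\sigma/\sqrt R\}$ for $N$ neurons, $M$ stimuli, $R$ repeats and noise level $\sigma$. The plug-in attains this rate, and we find the corresponding rate under any bound on the covariance spectrum. In undersampled regimes where the method of moments is nearly exact, every such estimator can be biased by almost 30 degrees. With finitely many noisy repeats, none is consistent, either for shape distance or for any other distance that detects shuffling of the stimuli. For the Riemannian shape distance we find the exact error floor at every noise level and an estimator that attains it.

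## 1 Introduction

Neural representations can be compared by representational similarity analysis (RSA; Kriegeskorte et al., 2008), centered kernel alignment (CKA; Kornblith et al., 2019), or shape distances (Williams et al., 2021). The case for shape distances rests on the triangle inequality. It makes each recording a point in a metric space, where it can be clustered, averaged or interpolated with others.

In practice these distances must be estimated. Pospisil et al. (2024) showed that the plug-in estimator, which obeys the triangle inequality exactly, is strongly biased in high dimensions. They reduced the bias with a method of moments adapted from Kong & Valiant (2017). They also corrected for noise using repeated trials, as is done in RSA (Walther et al., 2016). Neither correction is designed to preserve the triangle inequality.

More recently, Xiong et al. (2026) showed that the squared Procrustes distance has no exactly unbiased estimator. They constructed one for the squared centered kernel distance (CKD), observed that the resulting distances can violate the triangle inequality, and repaired them jointly. After such a repair, the distance between two recordings depends on which other recordings are in the study. It has remained open whether some metric on recordings estimates shape distance substantially better than the plug-in.

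We show that none does in the worst case. We first determine the least possible bias of such a metric up to universal constants. We then exhibit a regime where moment estimators succeed and every metric fails. For noisy data, we prove an impossibility result that covers representational distances in general, and we compute the exact error floor for the Riemannian shape distance. Finally, we quantify what is gained by allowing rare violations of the triangle inequality.

## 2 Background and Problem Setting

Network $i$ has mean response $h_i:\mathcal Z\to\mathbb R^N$. Independent stimuli $z_1,\dots,z_M\sim P$ are each shown $R$ times to every network, and each presentation returns $h_i(z_m)+\epsilon$. Given the stimuli, all noise vectors are independent and mean zero, with laws depending only on the network and stimulus. A *recording* $X\in\mathbb R^{M\times R\times N}$ collects the responses of one network. Its $m$th *row* holds the responses to $z_m$, and $\bar X\in\mathbb R^{M\times N}$ is its average over repeats.

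Unless stated otherwise, we assume

$$\mathbb E\,h_i(z)=0,\qquad \|h_i(z)\|_2\le1,\qquad \mathbb E\big[\|\epsilon\|_2^2\mid z\big]\le\sigma^2. \tag{1}$$

The first two conditions are those of Pospisil et al. (2024), in units where their bound $B\sqrt N$ equals one. We write $s=\sigma/\sqrt R$.

Let $\Sigma_{ij}=\mathbb E[h_i(z)h_j(z)^{\mathsf T}]$, and let $\|\cdot\|_*$ be the nuclear norm. The Procrustes distance $\rho$ and Riemannian shape distance $\theta\in[0,\pi/2]$ are given by

$$\rho^2=\min_{Q\in\mathcal O(N)}\mathbb E\|h_i(z)-Qh_j(z)\|_2^2=\operatorname{Tr}\Sigma_{ii}+\operatorname{Tr}\Sigma_{jj}-2\|\Sigma_{ij}\|_*,$$

$$\cos\theta=\frac{\|\Sigma_{ij}\|_*}{\sqrt{\operatorname{Tr}\Sigma_{ii}\operatorname{Tr}\Sigma_{jj}}}.$$

**Metric Estimators.** An estimator is a measurable function $d(X,Y)\ge0$ of two recordings. We call it a *metric estimator* if

$$d(X,Z)\le d(X,Y)+d(Y,Z)\qquad\text{for all recordings }X,Y,Z. \tag{2}$$

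We do not require symmetry or $d(X,X)=0$, which only strengthens our lower bounds. The standard example is the plug-in

$$\hat\rho(X,Y)=\min_{Q\in\mathcal O(N)}M^{-1/2}\|\bar X-\bar YQ\|_F.$$

The class also contains every pipeline that processes each recording separately and then applies a metric to the outputs. The processing may be denoising, eigenvalue shrinkage, cross-validated PCA, or a learned embedding in any metric space.

**Bias and Error.** For a class of networks, define

$$\operatorname{bias}(d)=\sup|\mathbb E\,d(X,Y)-\rho|,\qquad \operatorname{err}(d)=\sup\mathbb E|d(X,Y)-\rho|,$$

and likewise for $\theta$. The suprema run over stimulus distributions and pairs of networks in the class. Note that $\operatorname{bias}(d)\le\operatorname{err}(d)$.

Given $\lambda_1\ge\dots\ge\lambda_N>0$, let $\mathcal P_\lambda$ contain the networks that satisfy (1) and whose $n$th largest covariance eigenvalue is at most $\lambda_n$ for each $n$. The choice $\lambda_n\equiv1$ imposes nothing beyond (1). We set

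$$\Lambda=\sum_n\lambda_n,\qquad S=\sum_n\min\{\lambda_n,1/M\}.$$

## 3 Results

We first bound the error of the plug-in and show that no metric estimator improves on its rate. We then identify regimes in which the cost of (2) can be computed exactly.

### 3.1 A nonasymptotic bound for plug-in estimation

The upper bound follows from an elementary second-moment calculation.

**Lemma 1** (App. A). *On $\mathcal P_\lambda$, $\operatorname{err}(\hat\rho)\le6\sqrt{S+s^2}$. Under (1) alone, $\operatorname{err}(\hat\rho)\le\sqrt{8N/M}+2s$.*

For noiseless data, in the units of Pospisil et al. (2024), this gives $\mathbb E|\hat\rho^2-\rho^2|/N\le8B^2\sqrt{N/M}$. Their upper and lower bounds differ by roughly $\sqrt N$, and the lower bound therefore has the correct order.

### 3.2 A lower bound for every metric estimator

An accuracy guarantee constrains $d$ on pairs of recordings, whereas (2) constrains it on triples. We exploit this by building recordings that look like real data in pairs, although they need not look real jointly.

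A *chain* of length $L$ is a sequence of random recordings $X_0,\dots,X_L$ with the following property. Each consecutive pair, and the end pair $(X_0,X_L)$, is distributed as data from a possibly random pair of networks in the class.

**Lemma 2.** *Suppose the consecutive pairs of a chain have mean true distances $\delta_1,\dots,\delta_L$, and the end pair has mean true distance at least $D$. Then every metric estimator satisfies*

$$\operatorname{bias}(d)\ge\frac{D-\sum_l\delta_l}{L+1}.$$

*Proof.* With $b=\operatorname{bias}(d)$, we have $D-b\le\mathbb E\,d(X_0,X_L)\le\sum_l\mathbb E\,d(X_{l-1},X_l)\le\sum_l\delta_l+Lb$. ∎

Unlike Le Cam's method (see Tsybakov, 2009), this argument does not need near and far pairs to be hard to distinguish. It can therefore apply where unconstrained estimation is easy. It yields our main result.

**Theorem 1** (App. B.3). *For all $M,N,R,\sigma$ and $\lambda$, let $\mathcal E=\sqrt{\min\{1,\ \Lambda,\ S+\sigma^2/R\}}$. For estimating $\rho$ on $\mathcal P_\lambda$,*

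$$\frac{\mathcal E}{43}\le\inf_d\operatorname{bias}(d)\le\inf_d\operatorname{err}(d)\le6\,\mathcal E,$$

*where the infima run over metric estimators. The upper bound is achieved by $\hat\rho$ or by the constant zero.*

Under (1) alone, the rate is $\min\{1,\sqrt{N/M}+\sigma/\sqrt R\}$. The lower bound places no restriction on variance. Thus a metric estimator cannot trade variance for more than a constant factor in worst-case bias.

For intuition, suppose that each stimulus activates at most one neuron. A neuron that responds only once reveals nothing about alignment, because a reflection can match any single sign. The evidence lies in neurons that respond at least twice. We arrange for most of these to belong to a small, unusually active group that carries little total variance. One recording can then agree with two unrelated recordings on disjoint sets of these neurons, and appear nearly identical in shape to both.

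### 3.3 A regime where moments succeed and metrics fail

We next show that the barrier in Theorem 1 comes from the triangle inequality itself. For $0<v\le1/4$, let $\mathcal F_v$ contain the noiseless networks satisfying (1) with $\Sigma_{ii}\preceq I/N$ and $\operatorname{Tr}\Sigma_{ii}\ge v$.

**Theorem 2** (App. B.4). *Consider estimating $\theta$ on $\mathcal F_v$.*

*(a) If $M\le N$, every metric estimator has $\operatorname{bias}(d)\ge\frac\pi6(1-\sqrt{24v})$.*

*(b) For each $\eta>0$ there are $c>0$ and $N_0$, depending on $\eta$ and $v$, with the following property. If $N\ge N_0$ and $M\ge N^{1-c}$, then a method-of-moments estimator has error at most $\eta$, and some metric estimator has error at most $\pi/6+\eta$.*

Take $v$ and $\eta$ small. Throughout the window $N^{1-c}\le M\le N$, the distance can be estimated almost exactly, yet the best metric estimator errs by about 30 degrees. This is the largest price that (2) can impose. Any function with values in $[\pi/6,\pi/3]$ satisfies (2), so one can always clip an accurate estimate to that interval. Theorem 2 says that here one can do essentially no better.

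### 3.4 Stochastic networks and an exact error floor

The noise term in Theorem 1 does not decay with $M$. This phenomenon extends well beyond shape distances and worst-case analysis.

Fix one network. Suppose that its row for stimulus $z$ has density $q(\cdot\mid z)$ with respect to a fixed measure, and that

$$q(\cdot\mid z)\ge\omega\,\nu(\cdot)\quad\text{for all }z \tag{3}$$

for some $\omega>0$ and probability density $\nu$. For any finite $R$, this holds for bounded $h$ with additive nonsingular Gaussian noise. It also holds for Poisson counts with bounded rates.

Let $X$ and $X'$ be two recordings of this network on the same stimuli, with independent noise. Let $X^{\rm sh}$ be a recording on stimuli $z'_m$, where the pairs $(z_m,z'_m)$ are i.i.d. from any law with both marginals equal to $P$. For example, $z'_m$ may be independent of $z_m$, so that the stimuli are fully shuffled.

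**Theorem 3** (App. C.1). *Assume (3) and let $L=8\lceil\omega^{-2}\rceil$. For every $M$, every metric estimator $d$ and every $x\ge0$,*

$$\mathbb P\big[d(X,X^{\rm sh})>Lx\big]\le L\,\mathbb P\big[d(X,X')>x\big].$$

The constant $L$ does not depend on $M$. Hence metric estimators that converge to zero on two recordings of one network also converge to zero after shuffling. No distance that detects shuffling has a consistent metric estimator. This covers $\rho$, $\theta$, CKD, and the usual distances derived from CKA and RSA.

For $\theta$ we can compute the unavoidable error exactly. The *reliability* of a network is the fraction of its trial-averaged variance that is signal,

$$\frac{\operatorname{Tr}\Sigma_{ii}}{\operatorname{Tr}\Sigma_{ii}+\mathbb E\|\epsilon\|_2^2/R}.$$

For $0<r<1$, let $\mathcal G_r$ contain all mean-zero networks with finite, nonzero signal variance and reliability at least $r$. We drop the bounds in (1) here, so that Gaussian responses are included. Put $\alpha=\arccos r$ and

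$$F(\varphi)=\begin{cases}0,&0\le\varphi\le\alpha,\\ \arccos(r^{-1}\cos\varphi),&\alpha\le\varphi\le\pi/2,\\ \pi/2,&\varphi\ge\pi/2.\end{cases}$$

This is the attenuation correction of Spearman (1904), written in angles.

**Theorem 4** (App. C.2). *Define*

$$\beta(r)=\max_{L\in\{2,3,\dots\}}\frac{F(L\alpha)}{L+1}.$$

*(a) For all $M,N,R$, every metric estimator of $\theta$ on $\mathcal G_r$ has $\operatorname{bias}(d)\ge\beta(r)$. This holds already for isotropic Gaussian signal and noise.*

*(b) For fixed $N$ and $R\ge2$, there are metric estimators $d_M$ with $\limsup_{M\to\infty}\mathbb E|d_M-\theta|\le\beta(r)$ for every pair in $\mathcal G_r$.*

For comparison, the worst limiting error of the plug-in angle is $\alpha$.

| Reliability $r$ | $\le1/\sqrt2$ | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|
| Best metric estimator, $\beta(r)$ | 30° | 23.2° | 19.0° | 7.4° |
| Plug-in, $\alpha$ | ≥ 45° | 36.9° | 25.8° | 8.1° |

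We have $\beta(r)\le\alpha$, and taking $L=\lceil\pi/(2\alpha)\rceil$ shows that $\beta(r)/\alpha\to1$ as $r\to1$. At low noise, the plug-in is thus optimal including its constant.

### 3.5 Allowing rare violations

One can escape these bounds by asking for (2) only with high probability, since adding a sufficient margin to an accurate estimator achieves this. Call $d$ a *$t$-metric estimator* if, for every three networks in the class recorded on common stimuli, the inequality in (2) fails with probability at most $e^{-t}$.

**Theorem 5** (App. D). *Consider networks satisfying (1) whose noise is Gaussian (possibly degenerate) given the stimulus. Let $R$ be even, $s\le1$ and $t\ge4N$. Up to universal constants, the least error of a $t$-metric estimator of $\rho$ is*

$$\min\Big\{1,\ \sqrt{\frac NM}+\frac{\sigma}{\sqrt R}\min\Big(1,\frac tM\Big)^{1/4}\Big\}.$$

The stimulus barrier is therefore already in full force at failure probability $e^{-4N}$. For fixed $N$ and $s>0$, consistency is possible exactly when $t=o(M)$.

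## 4 Applications

### 4.1 Allocating stimuli and repeats

Suppose $\sigma\ge1$ and the target error $\varepsilon$ is small. By Theorem 1, a metric estimator needs $M\gtrsim N/\varepsilon^2$ and $R\gtrsim\sigma^2/\varepsilon^2$. So order $\sigma^2N/\varepsilon^4$ trials are necessary and sufficient. If violations with probability $e^{-4N}$ are acceptable and the noise is Gaussian, Theorem 5 allows $R\asymp\sigma^2/\varepsilon$, for a total of order $\sigma^2N/\varepsilon^3$.

Spectral decay helps only slowly. For $\lambda_n=n^{-\gamma}$ with fixed $\gamma>1$ and $N\ge M^{1/\gamma}$, the least noiseless bias has order $M^{-(\gamma-1)/(2\gamma)}$. Stringer et al. (2019) report $\gamma$ close to one in mouse visual cortex.

### 4.2 Noise levels in biological data

Pospisil et al. (2024) report an average signal-to-noise ratio near 0.1 in those recordings. Read as a ratio of single-trial variances, this gives reliability $1/6$ with two repeats. At that noise level, the worst-case floor in Theorem 4 stays at 30 degrees until $R\ge25$. Bringing it below 10 degrees takes more than 500 repeats per stimulus.

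### 4.3 Independently sampled data

Sometimes the two systems are sampled independently, as when neurons are subsampled on a fixed stimulus set. A minimum-distance argument then shows that metric estimation is as hard as learning each system.

**Proposition 1.** *Let $\{P_a\}$ be a finite family of laws with a metric $\varrho$ on its index set. Let $b^*$ be the least bias of a metric estimator of $\varrho(a,a')$ from independent $X\sim P_a$ and $Y\sim P_{a'}$. Let $e^*=\inf_{\hat a}\max_a\mathbb E_a\varrho(\hat a(X),a)$. Then $e^*/3\le b^*\le2e^*$.*

*Proof.* The upper bound uses $\varrho(\hat a(X),\hat a(Y))$. Conversely, let $d$ have bias $b$. For $Y_a\sim P_a$, put $f_a(x)=\mathbb E\,d(Y_a,x)$ and $g_a(x)=\mathbb E\,d(x,Y_a)$. Let $\hat a(x)$ minimize $f_a(x)$. By (2),

$$\varrho(\hat a(x),a)-b\le f_{\hat a(x)}(x)+g_a(x)\le f_a(x)+g_a(x).$$

The right side has mean at most $2b$ under $x\sim P_a$. ∎

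For example, the total variation distance between two distributions on $k$ symbols can be estimated to a fixed small accuracy from $O(k/\log k)$ samples (Valiant & Valiant, 2011). A metric estimator needs order $k$, the cost of learning the distributions. This argument does not apply to shared stimuli, where the plug-in can be accurate although neither $h_i$ is learnable.

## 5 Discussion

The bias documented by Pospisil et al. (2024) is, up to constants, unavoidable for any estimator that obeys the triangle inequality. No method that processes recordings separately and then applies a metric can remove it. Moment and cross-validation methods gain their advantage by giving up that structure.

This leaves two practical routes. For a fixed collection of recordings, one can debias and then add a margin or repair the distances jointly. Alternatively, one can keep an exact metric and aim at a monotone transform of the distance. The estimator $\hat\varphi$ of App. C.2 satisfies (2) and converges to $\arccos(r\cos\theta)$ for every pair in $\mathcal G_r$. It therefore orders distances correctly in the limit, even when animals differ in noise level.

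Our results have limits. The networks behind the noiseless lower bounds respond sparsely, and we do not know whether the same bounds hold for noiseless Gaussian responses. Theorem 5 does not treat $t<4N$. Finally, our estimators see only responses, so methods that exploit stimulus features and smooth tuning lie outside this setting.

## A Appendix: Plug-in Estimator Theory

**Proof of Lemma 1.** First suppose there is no noise. Write $x=h_i(z)$ and $y=h_j(z)$. Let the entries of $\phi(z)\in\mathbb R^p$ be an orthonormal basis for the span of their coordinates in $L^2(P)$. Let $\hat{\mathbb E}$ denote the sample average, and put

$$\rho_Q^2=\mathbb E\|x-Qy\|^2,\qquad \hat\rho_Q^2=\hat{\mathbb E}\|x-Qy\|^2.$$

We can write $x-Qy=C_Q\phi$ with $\|C_Q\|_F=\rho_Q$. Then

$$\|x-Qy\|^2=\langle C_Q,x\phi^{\mathsf T}\rangle-\langle Q^{\mathsf T}C_Q,y\phi^{\mathsf T}\rangle.$$

Hence $|\hat\rho_Q^2-\rho_Q^2|\le\rho_Q\Xi$ for all $Q$, where

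$$\Xi=\|(\hat{\mathbb E}-\mathbb E)x\phi^{\mathsf T}\|_F+\|(\hat{\mathbb E}-\mathbb E)y\phi^{\mathsf T}\|_F.$$

It follows that $|\hat\rho_Q-\rho_Q|\le\Xi$, and so $|\hat\rho-\rho|\le\Xi$. Each term of $\Xi$ has mean square at most $\mathbb E\|\phi\|^2/M=p/M$. Thus $\mathbb E|\hat\rho-\rho|\le2\sqrt{p/M}$.

In general, project each mean response onto its top $k$ principal components, so that $p\le2k$. Let $T=\sum_{n>k}\lambda_n$. By the triangle inequality, projection changes $\rho$ by at most $2\sqrt T$. Projecting and removing the noise changes $\hat\rho$ by at most $2\sqrt T+2s$ in mean. Therefore

$$\mathbb E|\hat\rho-\rho|\le\sqrt{8k/M}+4\sqrt T+2s\le\sqrt{28}\,\sqrt{k/M+T+s^2}.$$

Take $k=\#\{n:\lambda_n>1/M\}$ for the first claim and $k=N$ for the second. ∎

## B Appendix: Metric Estimator Theory

### B.1 A chain for limited stimuli

The construction hides collisions of rare symbols behind those of more frequent symbols. This device comes from lower bounds in distribution testing (Batu et al., 2013). Here we use it to obtain an exact coupling.

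Fix $\kappa\ge2$ and weights $0<w_n\le1/(2M)$ with $W=\sum_{n=1}^Nw_n\le1/2$.

**The networks.** Declare each neuron *heavy* independently with probability $3/\kappa^2$, and *light* otherwise. Set $p_n=w_n$ for heavy neurons and $p_n=w_n/\kappa$ for light ones. Let $p_0=1-\sum_{n\ge1}p_n\ge1/2$. Also draw independent uniform signs $\xi_1,\dots,\xi_N$.

A stimulus consists of a label $I\sim p$ and two independent uniform signs $\zeta,\zeta'$. With $e_n$ the standard basis vectors and $e_0=0$, define

$$h=\zeta e_I,\qquad h^{\rm far}=\zeta'e_I,\qquad h^{\rm near}=\begin{cases}\xi_I\zeta e_I,&I\text{ light},\\ \zeta'e_I,&\text{otherwise}.\end{cases}$$

These noiseless networks satisfy (1) and have covariance $\operatorname{diag}(p_1,\dots,p_N)$. Their total variance $V$ is at least $W/\kappa$. The part $U$ carried by heavy neurons has mean $3W/\kappa^2$.

The far pair $(h,h^{\rm far})$ has zero cross-covariance. The cross-covariance of the near pair $(h,h^{\rm near})$ has nuclear norm $V-U$. Jensen's inequality and the bound $\theta\le\frac\pi2\sqrt{1-\cos\theta}$ on $[0,\pi/2]$ give

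$$\rho^{\rm far}\ge\sqrt{\frac{2W}\kappa},\qquad \mathbb E\rho^{\rm near}\le\frac{\sqrt{6W}}\kappa,\qquad \theta^{\rm far}=\frac\pi2,\qquad \mathbb E\theta^{\rm near}\le\frac\pi2\sqrt{\frac3\kappa}. \tag{4}$$

**Repeatedly active neurons are likely to be heavy.** Condition on the labels $I_1,\dots,I_M$. Let $k_n$ count label $n$, and let $C=\{n\ge1:k_n\ge2\}$. The likelihood of the labels is $\prod_{n\ge0}p_n^{k_n}$.

Fix $n\in C$ and condition also on the status of all other neurons. Changing $n$ from heavy to light divides $p_n$ by $\kappa$ and multiplies $p_0$ by at most $1+2w_n$. So the posterior odds of light to heavy are at most

$$\frac{\kappa^2}{3}\,\kappa^{-k_n}(1+2w_n)^{k_0}\le\frac e3<1.$$

By averaging, $n$ is light with probability at most $1/2$ given the labels and the status of any set of other neurons.

It follows that we can draw two **disjoint** sets $A,A'\subseteq C$, each having the posterior law of the set of light neurons in $C$. To do so, visit the neurons of $C$ in order. At each step let $\pi,\pi'\le1/2$ be the conditional inclusion probabilities for $A$ and $A'$, each given that set's own earlier choices. Draw a fresh uniform $u\in[0,1]$. Add the neuron to $A$ if $u<\pi$, and to $A'$ if $u>1-\pi'$.

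**The chain.** Draw the labels from their marginal law, and then draw $A,A'$. In each of $X_0,X_1,X_2$, the response to stimulus $m$ is $\pm e_{I_m}$, with signs chosen as follows.

- The signs of $X_1$ are independent and uniform.
- For each neuron in $A$, $X_0$ copies the signs of $X_1$, multiplied by one fresh uniform sign for that neuron. All other signs of $X_0$ are fresh.
- $X_2$ is built in the same way from $A'$.

In data from the near pair, the two sign vectors agree up to a uniform common sign on each light neuron, and are independent on each heavy neuron. For a neuron seen once, these two laws coincide. Given the labels, the law of the data thus depends only on which neurons of $C$ are light. Hence $(X_0,X_1)$ and $(X_1,X_2)$ each have exactly the law of data from the random near pair.

Since $A\cap A'=\varnothing$, on every neuron at least one of $X_0,X_2$ has fresh signs. Their signs are therefore independent and uniform. So $(X_0,X_2)$ has exactly the law of data from the random far pair.

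### B.2 A chain for noisy responses

Fix $0<a\le1$. Let $\xi$ be a uniform sign and let $g_0,g_1,g_2$ be independent standard normals. Put $x_0=a\xi+g_0$ and $x_1=a\xi+g_1$. Using fresh randomness, draw $\xi'$ from the posterior of $\xi$ given $x_1$, and put $x_2=a\xi'+g_2$.

The pair $(\xi',x_1)$ has the same law as $(\xi,x_1)$. Thus both consecutive pairs are distributed as two noisy observations of one signal. The end pair observes the signals $a\xi$ and $a\xi'$, with noise independent of both.

The posterior mean $\hat\xi=\tanh(ax_1)$ has the wrong sign with probability $\mathbb P[g_1<-a]>0.15$. Hence

$$\mathbb E\,\xi\xi'=\mathbb E\,\hat\xi^2=1-\mathbb E(\xi-\hat\xi)^2\in[0,0.85].$$

Now choose $\mu_n\ge0$ with $\sum_n\mu_n=1$. For every stimulus and neuron $n$, take an independent copy of $(x_0,x_1,x_2)$ and multiply it by $s\sqrt{\mu_n}$. Use these values as the trial averages of three recordings with single-trial noise $\mathcal N(0,\sigma^2\mu_n)$. For Gaussian noise, deviations from the trial average are independent of that average, so we add them independently to each recording.

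This gives a chain of length two. Its signals have norm $as$ and covariance $a^2s^2\operatorname{diag}(\mu)$, and

$$\delta_1=\delta_2=0,\qquad \rho^{\rm far}\ge\sqrt{0.3}\,as. \tag{5}$$

### B.3 Proof of Theorem 1

The upper bound follows from Lemma 1 and from $\rho^2\le2\min\{1,\Lambda\}$.

For the lower bound, let $b=\operatorname{bias}(d)$. Apply B.1 with

$$\kappa=48,\qquad w_n=\frac{\min\{\lambda_n,1/M\}}{2\max\{1,S\}}.$$

The networks lie in $\mathcal P_\lambda$, and $W=\min\{1,S\}/2$. By (4), Lemma 2 applies with $D=\sqrt{W/24}$ and $\delta_1,\delta_2\le D/4$. So $b\ge D/6\ge\sqrt{\min\{1,S\}}/42$.

If $s>0$, apply B.2 with $\mu_n=\lambda_n/\Lambda$ and $a^2s^2=\min\{1,\Lambda,s^2\}$. These networks also lie in $\mathcal P_\lambda$. Lemma 2 and (5) give $b\ge\sqrt{\min\{1,\Lambda,s^2\}}/6$. Combining the two bounds,

$$\mathcal E^2\le\min\{1,S\}+\min\{1,\Lambda,s^2\}\le(42^2+6^2)b^2\le(43b)^2.\qquad∎$$

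### B.4 Proof of Theorem 2

**(a)** Apply B.1 with $w_n=1/(2N)$ and $\kappa=1/(2v)$. The networks lie in $\mathcal F_v$. By (4) and Lemma 2, the bias is at least $(\pi/2-\pi\sqrt{6v})/3$, which is the stated bound.

**(b)** We use a sample-split version of the moment estimators of Kong & Valiant (2017) and Pospisil et al. (2024). Write $x=h_i(z)$, $y=h_j(z)$ and $A=N\Sigma_{ij}$. By Cauchy–Schwarz, the singular values of $A$ are at most one.

Choose a polynomial $\sum_{p=0}^K\gamma_pu^p$, with $K\ge1$, that is within $\varepsilon$ of $\sqrt u$ on $[0,1]$. Then $\|\Sigma_{ij}\|_*$ is within $\varepsilon$ of $\sum_p\gamma_pW_p$, where $W_p=N^{-1}\operatorname{Tr}[(AA^{\mathsf T})^p]$ and $W_0=1$.

Split the stimuli into $2K$ groups of size $m=\lfloor M/(2K)\rfloor$. Let $\hat A_l$ be the average of $Nxy^{\mathsf T}$ over group $l$. For $p\ge1$, an unbiased estimate of $W_p$ is

$$\hat W_p=N^{-1}\operatorname{Tr}\big[\hat A_1\hat A_2^{\mathsf T}\cdots\hat A_{2p-1}\hat A_{2p}^{\mathsf T}\big].$$

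We have

$$\mathbb E\,\hat A_l^{\mathsf T}\hat A_l\preceq A^{\mathsf T}A+\frac{N^2}m\,\mathbb E\big[\|x\|^2yy^{\mathsf T}\big]\preceq(1+N/m)I,$$

and the same bound holds for $\mathbb E\,\hat A_l\hat A_l^{\mathsf T}$.

Given all groups but one, $\hat W_p$ is an average of $m$ independent copies of $y^{\mathsf T}Gx$ or $x^{\mathsf T}Gy$. Here $G$ is a product of the other $2p-1$ independent factors. Applying the last display one factor at a time gives

$$\mathbb E(y^{\mathsf T}Gx)^2\le\mathbb E\|Gx\|^2\le(1+N/m)^{2p-1},$$

and likewise with $x,y$ exchanged.

The Efron–Stein inequality bounds the variance of a function of independent inputs by the sum, over inputs, of its expected conditional variance given the others (Boucheron et al., 2013). Therefore

$$\operatorname{Var}\hat W_p\le\frac{2p}m\,(1+N/m)^{2p-1}.$$

For $M\ge N^{1-1/(4K)}$ this is $O_K(N^{-1/2})$. So $\|\Sigma_{ij}\|_*$ is estimated with mean absolute error at most $\varepsilon+o(1)$, uniformly over $\mathcal F_v$. The empirical traces have mean absolute error at most $M^{-1/2}$.

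Clip the nuclear norm estimate to $[0,1]$ and the trace estimates to $[v,1]$. Form the cosine, clip it to $[0,1]$, and take the arccosine. This map is Hölder continuous with exponent $1/2$ and a constant depending only on $v$. For small $\varepsilon$ and large $N$, the resulting error is at most $\eta$. Clipping this angle to $[\pi/6,\pi/3]$ gives a metric estimator and moves it by at most $\pi/6$. ∎

## C Appendix: Stochastic Networks

### C.1 Proof of Theorem 3

Let $\pi$ be a joint law of two stimuli with marginals $P$. Write $\Pi_\pi$ for the law of two rows drawn independently given those stimuli, and $\Pi_0$ for the case of identical stimuli. Say that $\pi$ *costs* $\ell$ if there are random rows $y_0,\dots,y_\ell$ whose consecutive pairs have law $\Pi_0$ and whose end pair has law $\Pi_\pi$.

**Costs add.** Suppose that, under some joint law of $(z,z',z'')$, the pair $(z,z')$ costs $\ell$ and $(z',z'')$ costs $\ell'$. Draw three rows independently given these stimuli. Fill in the two connecting sequences from their conditional laws given their endpoints. This shows that $(z,z'')$ costs $\ell+\ell'$.

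**Posterior resampling costs two.** Draw $z\sim P$, then $y_1\sim q(\cdot\mid z)$, then $z'$ from the posterior given $y_1$. Draw fresh rows $y_0\sim q(\cdot\mid z)$ and $y_2\sim q(\cdot\mid z')$. Since $(z',y_1)$ has the same law as $(z,y_1)$, both consecutive pairs have law $\Pi_0$. So $(z,z')$ costs two.

Let $\bar q$ be the marginal density of a row. By (3) and Cauchy–Schwarz, the density of $(z,z')$ relative to $P\otimes P$ satisfies

$$J(z,z')=\int\frac{q(y\mid z)\,q(y\mid z')}{\bar q(y)}\,dy\ge\omega^2\int\frac{\nu(y)^2}{\bar q(y)}\,dy\ge\omega^2.$$

Thus the Markov kernel $J$ is a mixture of a fresh draw from $P$, with weight $\omega^2$, and another kernel that preserves $P$. For $k=\lceil\omega^{-2}\rceil$, its $k$-step density satisfies $J_k\ge1-(1-\omega^2)^k>1/2$. The law with density $J_k$ costs $2k$.

**Every coupling costs $8k$.** The function

$$J_k(z,z')+J_k(z',z'')-1$$

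is a probability density relative to $P^{\otimes3}$. Its $(z,z')$ and $(z',z'')$ marginals have density $J_k$, and its $(z,z'')$ marginal is $P\otimes P$. So independence costs $4k$. Given any $\pi$, inserting a middle stimulus independent of the other two shows that $\pi$ costs $8k=L$.

Stack $M$ independent copies of the resulting sequence of rows to obtain recordings $X_0,\dots,X_L$. By (2), $d(X_0,X_L)>Lx$ forces $d(X_{l-1},X_l)>x$ for some $l$. A union bound finishes the proof. ∎

### C.2 Proof of Theorem 4

**(a)** Fix $L\ge2$. Put $\alpha'=\min\{\alpha,\pi/(2L)\}$ and $r'=\cos\alpha'\ge r$. Let $G,G'$ be independent $M\times N$ standard Gaussian matrices, and define trial averages

$$\bar X_l=G\cos(l\alpha')+G'\sin(l\alpha'),\qquad l=0,\dots,L.$$

As in B.2, add independent deviations corresponding to single-trial noise covariance $R(1-r')I$.

Two recordings that are $j\ge1$ steps apart have cross-covariance $\cos(j\alpha')I$, where $0\le\cos(j\alpha')\le r'$. They are therefore distributed as data from jointly Gaussian signals with covariance $r'I$ and cross-covariance $\cos(j\alpha')I$. These networks have reliability $r'$, and $\cos\theta=\cos(j\alpha')/r'$.

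Consecutive pairs have $\theta=0$, and the end pair has $\theta=F(L\alpha)$. Lemma 2 gives $\operatorname{bias}(d)\ge F(L\alpha)/(L+1)$.

**(b)** The estimator first equalizes reliabilities and then applies a subadditive correction.

*Equalizing reliabilities.* Let $X^{(1)},X^{(2)}\in\mathbb R^{M\times N}$ be the first two repeats. With the convention $0/0=0$, define

$$U(X)=\frac{\bar X}{\sqrt{\max\{\|\bar X\|_F^2,\ \langle X^{(1)},X^{(2)}\rangle/r\}}},\qquad \hat\varphi(X,Y)=\arccos\|U(X)^{\mathsf T}U(Y)\|_*.$$

Note that $\|U(X)\|_F\le1$. Given three recordings, extend each $U$ to a unit vector using its own extra coordinate. Let $\mathcal O(N)$ act on the matrix part by right multiplication and fix the three extra coordinates. Then $\hat\varphi$ is the least angle between two orbits of a group of isometries, so it satisfies (2).

By the law of large numbers, $\langle X^{(1)},X^{(2)}\rangle/M\to\operatorname{Tr}\Sigma_{ii}$ and $\bar X^{\mathsf T}\bar Y/M\to\Sigma_{ij}$. Also $\|\bar X\|_F^2/M$ tends to a limit that is at most $\operatorname{Tr}\Sigma_{ii}/r$, by the reliability assumption. Hence, almost surely,

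$$\cos\hat\varphi\to r\cos\theta\qquad\text{and}\qquad F(\hat\varphi)\to\theta. \tag{6}$$

*The correction.* Write $\beta=\beta(r)$ and define

$$\psi(\varphi)=\inf\Big\{\sum_{l=1}^L\big(F(\varphi_l)+\beta\big):\ L\ge1,\ \varphi_l\ge\alpha,\ \sum_l\varphi_l\ge\varphi\Big\}.$$

This function is nondecreasing and subadditive, so $d_M=\psi(\hat\varphi)$ is a metric estimator. Taking $L=1$ and $\varphi_1=\max\{\varphi,\alpha\}$ gives $\psi\le F+\beta$.

On $(\alpha,\pi/2)$, the derivative $F'(\varphi)=(1-\sin^2\alpha/\sin^2\varphi)^{-1/2}$ is positive and decreasing. Thus $x\mapsto F(\alpha+x)$ is concave on $[0,\infty)$ and vanishes at zero, which makes it subadditive. Apply this to the increments $\varphi_1-\alpha,\dots,\varphi_L-\alpha$ and $(L-1)\alpha$. For any admissible $\varphi_1,\dots,\varphi_L$ we obtain

$$F(\varphi)\le F\Big(\sum_l\varphi_l\Big)\le\sum_lF(\varphi_l)+F(L\alpha)\le\sum_lF(\varphi_l)+(L+1)\beta.$$

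Hence $\psi\ge F-\beta$. It follows that $|d_M-\theta|\le\beta+|F(\hat\varphi)-\theta|$, and (6) with bounded convergence completes the proof. ∎

## D Appendix: Rare Violations

### D.1 Proof of the lower bound in Theorem 5

Consider a chain of length two whose end networks are always at distance at least $D$. Suppose the inequality in (2) fails on it with probability $f$. Then

$$D-\operatorname{err}(d)\le\mathbb E\min\{d(X_0,X_2),D\}\le\delta_1+\delta_2+2\operatorname{err}(d)+fD. \tag{7}$$

We bound $f$ by comparing each chain with data from three actual networks.

**Stimuli.** Use B.1 with the parameters of B.3 and $\lambda_n\equiv1$. Then $\delta_1+\delta_2\le D/2$ and $D^2=\min\{1,N/M\}/48$.

For comparison, keep the same random label distribution and assign each neuron one of three types, uniformly and independently. On type one, the first network copies the middle network up to a random sign for that neuron. On type two, the third network does so. On type three, neither does. All remaining signs are independent.

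Given the labels, the neurons of $C$ with types one and two are exactly $A$ and $A'$ with probability at least $3^{-N}$, for any disjoint $A,A'\subseteq C$. On this event the data have the law of the chain given $A,A'$. So the law of the chain is at most $3^N$ times a mixture of actual triples, and $f\le3^Ne^{-t}<0.06$. By (7), $\operatorname{err}(d)\ge D/7$.

**Noise.** Use B.2 with one active neuron and $a^4=\min\{1,t/(24M)\}$. Compare it with three networks whose signs are independent. With $T_l=\tanh(ax_l)$, the likelihood ratio for one stimulus is

$$(1+T_0T_1)(1+T_1T_2).$$

Under the comparison law the $T_l$ are independent and mean zero, with $u=\mathbb E\,T_l^2\le\min\{1,2a^2\}$. The second moment of the ratio is thus

$$\mathbb E(1+uT_1^2)^2\le1+3u^2\le1+12a^4.$$

Cauchy–Schwarz gives $f\le\exp(6Ma^4-t/2)\le e^{-t/4}\le e^{-1}$. By (5) and (7), $\operatorname{err}(d)\ge as/9$. The two bounds together give the claimed order. ∎

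### D.2 Proof of the upper bound in Theorem 5

If $t\ge M$, use $\hat\rho$ or the constant zero. Assume now that $4N\le t<M$, and condition on the stimuli.

Let $H_i$ be the $M\times N$ matrix of mean responses of network $i$. Let $E_i,E_i'$ be the noise in the averages over the first and second halves of the repeats. Divide all three matrices by $\sqrt M$. The noise matrices have independent Gaussian rows, each with total variance at most $\tau^2=2s^2/M$. Define the cross-validated estimator

$$\tilde\rho=\min_Q\sqrt{\max\{c_Q,0\}},\qquad c_Q=\big\langle H_i+E_i-(H_j+E_j)Q,\ H_i+E_i'-(H_j+E_j')Q\big\rangle.$$

Put $r_Q=\|H_i-H_jQ\|_F$, so that $\hat\rho_0=\min_Qr_Q$ is the noiseless plug-in. Let $\Pi$ project onto the span of the columns of $H_i$ and $H_j$. Expanding $c_Q$ gives $|c_Q-r_Q^2|\le r_Q\Xi+\Gamma$, where

$$\Xi=\sum_{k\in\{i,j\}}\big(\|\Pi E_k\|_F+\|\Pi E_k'\|_F\big),\qquad \Gamma=\sum_{k,l\in\{i,j\}}\|E_k^{\mathsf T}E_l'\|_*.$$

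The quantity $g=|\sqrt{\max\{c_Q,0\}}-r_Q|$ then satisfies $g\max\{g,r_Q\}\le r_Q\Xi+\Gamma$, so $g\le\Xi+\sqrt\Gamma$. Therefore $|\tilde\rho-\hat\rho_0|\le\Xi+\sqrt\Gamma$.

Second moments and the bound $\|\cdot\|_*\le\sqrt N\|\cdot\|_F$ give, for any two distinct noise matrices $E,E'$,

$$\mathbb E\|\Pi E\|_F\le\tau\sqrt{2N},\qquad \mathbb E\|E\|_F\le\tau\sqrt M,\qquad \mathbb E\big[\|E^{\mathsf T}E'\|_*\mid E\big]\le\tau\sqrt N\,\|E\|_F.$$

The first two norms are $1$-Lipschitz in $E$, and the third is $\|E\|_F$-Lipschitz in $E'$. An $\ell$-Lipschitz function of a Gaussian vector with covariance at most $\tau^2I$ exceeds its mean by more than $\ell\tau\sqrt{2x}$ with probability at most $e^{-x}$ (Boucheron et al., 2013).

Apply this with $x=t+4$ to the ten norms involved for each pair among three networks. With probability at least $1-30e^{-x}\ge1-e^{-t}$, all three pairs satisfy

$$|\tilde\rho-\hat\rho_0|\le\Delta:=C_0\,s\,(t/M)^{1/4},$$

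where $C_0$ is universal. For $C_0$ large enough, the expectation bounds also give $\mathbb E|\tilde\rho-\hat\rho_0|\le\Delta$.

Since $\hat\rho_0$ obeys the triangle inequality, $d=\tilde\rho+3\Delta$ obeys it on this event. So $d$ is a $t$-metric estimator, and Lemma 1 gives $\operatorname{err}(d)\le\sqrt{8N/M}+4\Delta$. ∎
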